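# Selection of Nodal Homophily in a Sparse Directed Network with Arbitrary Latent Homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodes that share an observed feature may be tied because the feature matters, or because it reflects a latent trait that matters. We show that multiple nodal features separate these explanations in a single network, even when degrees are bounded. Our model has an unknown fixed effect for every dyad and an unknown feature distribution for every node, and every feature may affect tie formation. For $n$ nodes, $m$ features, average degree $d$ and tie probabilities at most $\rho$, we estimate and select nodal homophily at the rate
$$d^{-1/2}\Big(\frac{\log m}{n}\Big)^{q/4}+\rho .$$
Here $q\in\{0,1,2\}$ records whether a feature has no proxy, one proxy or disjoint proxies among the other features, and the case $q=1$ requires small $\rho$. For $m$ polynomial in $n$ the rate is minimax, up to a factor $n^{o(1)}$ when $q=0$. In sufficiently sparse networks, $q=2$ gives the rate of an oracle who knows all the dyad effects. In any smooth item response model, all but $O(n^\delta)$ features have $q=2$. In contrast, nodal effects cannot be selected at any polynomial rate.

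## 1 Introduction

Network data now usually come with many nodal features, and a central empirical question is which of them drive the formation of ties. Two listeners of the same musical genre may connect because of the genre. They may also connect because they belong to the same unrecorded age group or town. Sociologists call these mechanisms choice homophily and induced homophily (McPherson and Smith-Lovin, 1987).

Xing, Wang, Wood and Zou (2025) give each feature its own homophily and nodal effects in a directed model with reciprocity, and prove that an adaptive LASSO selects the right terms. Their guarantee assumes that there are no latent traits. The models of Graham (2017), Yan et al. (2019) and Stein, Feng and Leng (2020) allow additive node effects, which describe degree heterogeneity but not latent homophily. Crenshaw, Zhang and Onnela (2026) select features associated with a latent space, which is a different target.

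The closest work is Zeleneev (2026). He identifies homophily under a nonparametric latent interaction by matching nodes with similar latent traits and different features. The matching rests on consistent estimates of distances between individual nodes, and such estimates are unavailable when each node has only a few ties.

It is natural to hope that the features themselves supply the missing information. For independent outcomes this is the proposal of Wang and Blei (2019), which fails in general (D'Amour, 2019). The known remedies rely on auxiliary variables or on causes with no effect (Miao, Geng and Tchetgen Tchetgen, 2018; Miao et al., 2023).

We prove that the hope is justified for homophily. If the latent traits behind a feature are also measured by two disjoint groups of other features, its homophily coefficient can be estimated at the parametric rate in the number of ties. The other features may have their own unknown effects. We assume no dimension, rank or smoothness for the latent interaction, and no completeness or eigenvalue condition. We also determine the cost of having fewer proxies, show that proxies arise automatically when features are numerous, and show that the same hope fails for nodal effects.

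The estimators build on overlap weights (Li, Morgan and Zaslavsky, 2018), doubly robust equations for odds ratios (Tchetgen Tchetgen, Robins and Rotnitzky, 2010), functional differencing (Bonhomme, 2012) and minimax estimation of pairs of bridge functions (Kallus et al., 2021). The use of three conditionally independent views is familiar from Allman, Matias and Rhodes (2009). Our additional device is to apply nonnegative weights at opposite ends of a tie.

Section 2 sets out the model, Section 3 gives the estimators and their theory, and Section 4 concludes. The Appendix contains the technical conditions and all proofs.

## 2 A Directed Network Model with Nodal Homophily and Dyad Effects

Let $X$ be the adjacency matrix of a directed network on $[n]$, with dyads $D_{ij}=(X_{ij},X_{ji})$. Node $i$ has features $v_{ik}$, $k\in[m]$, where $m\ge2$. Feature $k$ takes values in a finite set $\mathcal V_k$, and the two categories to be compared are labelled $\pm1$. Put $x_{ik}=v_{ik}$ if $v_{ik}=\pm1$, and $x_{ik}=0$ otherwise. We observe $X$ and $V=(v_{ik})$.

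Latent traits are treated as fixed. The entries of $V$ are independent, and $v_{ik}$ has an unknown law $\pi_{ik}$. Given $V$, the dyads are independent and
$$
P\{D_{ij}=(a,b)\mid V\}\propto\exp(a\ell_{ij}+b\ell_{ji}+ab\,\theta_{ij}),\qquad
\ell_{ij}=F_{ij}+\sum_{k=1}^m h_k(v_{ik},v_{jk}). \tag{2.1}
$$
The numbers $F_{ij}\in[-\infty,\infty)$ and $\theta_{ij}=\theta_{ji}$ and the functions $h_k$ are unknown. For $a,b=\pm1$ we can write uniquely
$$h_k(a,b)=\text{constant}+\gamma_k ab+\zeta_k a+\eta_k b .$$
We call $\gamma_k$ the nodal homophily of feature $k$, and $\zeta_k,\eta_k$ its nodal effects.

**Example 1 (No latent traits).** Constant $F_{ij}$ and $\theta_{ij}$ give the model of Xing et al. (2025) with categorical features. Our $\gamma_k$ is a known multiple of their homophily coefficient.

**Example 2 (Latent homophily).** Let nodes have random traits $\xi_i$ in any space, let the features be independent given the traits, and let $F_{ij}=F(\xi_i,\xi_j)$. Conditioning on the traits gives (2.1). The features are then correlated with each other and with the latent part of the network.

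Throughout, $d\ge1$ is the order of the expected degrees and $\rho$ bounds the tie probabilities. For a bounded sparse graphon, $\rho\asymp d/n$. Fix an integer $r\ge1$, and write $v_{iA}=(v_{il})_{l\in A}$.

**Definition 1.** A set $A\subset[m]\setminus\{k\}$ with $|A|\le r$ is a *proxy* for $k$ if there is a function $\varphi:\mathcal V_k\times\mathcal V_A\to[0,1]$, equal to $1$ at some point with first coordinate $\pm1$, such that
$$|E\{x_{ik}\,\varphi(v_{ik},v_{iA})\}|\le\rho\quad\text{for every } i .$$

Thus one reweighting of feature patterns balances feature $k$ at all nodes. The definition concerns only the laws of the features. Neither $A$ nor $\varphi$ needs to be known.

**Example 3 (Rasch features).** Suppose two binary features have log-odds $\xi_i+\alpha_k$ and $\xi_i+\alpha_l$. The patterns $(1,-1)$ and $(-1,1)$ have the same probability ratio at every node. Hence each feature is a proxy for the other. Different groups of features may load on different traits.

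**Example 4 (Blackwell dominance).** Suppose $k$ is binary and $E\chi(v_{iA})=\pi_{ik}(1)$ for all $i$, for some $\chi$ with values in $[0,1]$. This says that $A$ is at least as informative as $k$ about the latent traits (Blackwell, 1953). Then $A$ is a proxy, with $\varphi(1,\cdot)$ and $\varphi(-1,\cdot)$ a common multiple of $1-\chi$ and $\chi$.

Let $\mathfrak A_k$ be a known family of candidate subsets of $[m]\setminus\{k\}$ of size at most $r$. The *default* family contains all such subsets.

**Definition 2.** Every feature has *level 0*. Feature $k$ has *level 1* if some member of $\mathfrak A_k$ is a proxy. It has *level 2* if, in addition, each member of $\mathfrak A_k$ is disjoint from some proxy. We write $\mathcal K_q$ for the set of features that have level $q$, so that $\mathcal K_2\subset\mathcal K_1\subset\mathcal K_0$.

For $r=1$ and the default family, two different proxy features give level 2. For general $r$, it suffices to split the features into two known halves that each contain a proxy, and to take the candidates from one half. Without a known split, $r+1$ disjoint proxies suffice.

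## 3 Methodology

### 3.1 Reweighting and Balancing Estimation

Assign each node by a fair coin to a sender set $I$ or a receiver set $J$. We use the unreciprocated ties $Y_{ij}=X_{ij}(1-X_{ji})$ with $i\in I$ and $j\in J$. For an array $\psi$, define the row sums, column sums and total
$$R_i(\psi)=\sum_jY_{ij}\psi_{ij},\qquad \tilde R_j(\psi)=\sum_iY_{ij}\psi_{ij},\qquad T(\psi)=\sum_{i,j}Y_{ij}\psi_{ij}.$$
Products of arrays are entrywise, and $\|\cdot\|$ is the Euclidean norm.

Fix $k$ and write $x_i=x_{ik}$. For nonnegative weights $w_{ij}$, put
$$\psi[t,w]_{ij}=x_ix_j\,e^{-tx_ix_j}\,w_{ij}.$$
At $t=\gamma_k$ the exponential removes the homophily of feature $k$. Suitable weights then make the two categories of receivers cancel in each row, whatever $F$ is. We use three classes of weights, where $\kappa$ and $M$ are the constants in Condition (C1):

- $\mathcal W$ consists of $w_{ij}=f_j$ with $f\in[\kappa e^{-2M},1]^J$.
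- $\mathcal F_A$ consists of $w_{ij}=f(x_j,v_{iA},v_{jA})$, where $f:\{\pm1\}\times\mathcal V_A^2\to[0,1]$ has maximum 1.
- $\mathcal G_B$ consists of $w_{ij}=g(x_i,v_{iB},v_{jB})$, with the same normalization.

Weights are irrelevant where $x_ix_j=0$. Because $f\in\mathcal F_A$ depends on both endpoints, it can also remove the direct effects of the features in $A$. Define
$$
\begin{aligned}
Q_0(t)&=\min_{f\in\mathcal W}\|R(\psi[t,f])\|,\\
Q_1(t)&=\min_{A\in\mathfrak A_k,\ f\in\mathcal F_A}\big\{\|R(\psi[t,f])\|^2-T(\psi[t,f]^2)\big\},\\
Q_2(t)&=\min_{A\in\mathfrak A_k,\ f\in\mathcal F_A}\ \max_{B,\ g\in\mathcal G_B}\big\{|T(\psi)|+\lambda\|R(\psi)\|-\lambda\|\tilde R(\psi)\|\big\},\quad \psi=\psi[t,fg].
\end{aligned}
$$
In $Q_2$, the set $B$ ranges over sets of size at most $r$ that are disjoint from $A\cup\{k\}$. The terms with $\lambda$ account for fluctuations shared by ties at the same node.

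The estimator $\hat\gamma_k^{(q)}$ minimizes $Q_q$ over $[-M,M]$. The proofs need the optimum only to additive accuracy 1. This takes polynomial time for fixed $\kappa,M,r$, since $Q_0(t)$ is a convex program and the other weights have bounded dimension.

### 3.2 Asymptotic Theory

Let $\max(1,\log m)\le L\le n^{1/5}$ and put
$$\varepsilon_q=d^{-1/2}(L/n)^{q/4}+\rho .$$

**Theorem 1 (Upper bounds).** *Assume Condition (C1) in the Appendix. Let $\lambda=C_0\sqrt L$, where $C_0$ is sufficiently large in terms of $\kappa,M,r$. For $q=1$, assume also that $\rho\le(nL)^{-1/2}$. There is $C=C(\kappa,M,r,C_0)$ such that, for $q=0,1,2$,*
$$P\Big(V\text{ satisfies (C2) and }\max_{k\in\mathcal K_q}|\hat\gamma^{(q)}_k-\gamma_k|>C\varepsilon_q\Big)\le e^{-L}.$$
*Without the restriction on $\rho$, the bound for $q=1$ holds with $\varepsilon_1+(L\rho/d)^{1/2}$ in place of $\varepsilon_1$.*

The coefficients need not be sparse. The bound is also uniform over arbitrarily weak or poorly separated latent structure.

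For the converse, take $\kappa\le1/10$, $M\ge1$, $4d/n\le\rho\le1$ and the default families. Let $\mathcal K=\{1,\dots,\lfloor m/2\rfloor\}$. Let $\mathcal P_q$ be the class of models with binary features that satisfy (C1), satisfy (C2) for every $V$, and have $\mathcal K\subset\mathcal K_q$. Fix $\delta>0$ and put
$$\varepsilon_0^*=d^{-1/2}n^{-\delta}+\rho,\qquad \varepsilon_q^*=d^{-1/2}\Big\{\frac{\log\min(m,n)}{n}\Big\}^{q/4}+\rho\quad(q=1,2).$$

**Theorem 2 (Lower bounds).** *There is $c=c(\delta)>0$ such that the following holds for all large $n$ and $q=0,1,2$. Every estimator of $\{k\in\mathcal K:\gamma_k\neq0\}$ is wrong with probability at least $1/7$ under some model in $\mathcal P_q$ whose nonzero $\gamma_k$, $k\in\mathcal K$, all satisfy $|\gamma_k|\ge c\varepsilon_q^*$.*

By thresholding, Theorem 2 also bounds the estimation error from below. For bounded degree, fixed $m$ and $\rho\asymp1/n$, the two theorems give the following rates.

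| Level | Minimax rate for $\gamma_k$ |
|---|---|
| 0 | slower than every negative power of $n$ |
| 1 | $n^{-1/4}$ |
| 2 | $n^{-1/2}$ |

The first term of $\varepsilon_2^*$ is proved with $F$, $\theta$ and $\pi$ known. So when $\rho\asymp d/n$ and $d\le n^{1/3}$, the unknown dyad effects cost only a constant factor at level 2. The term $\rho$ shows that sparsity is necessary: in dense networks $\gamma_k$ is not identified in this generality.

The next result shows that level 2 is typical when features are numerous.

**Theorem 3 (Many features).** *Let the features be binary, with $\operatorname{logit}\pi_{ik}(1)=G_i(\vartheta_k)$ for arbitrary $\vartheta_k\in[0,1]^D$. Suppose that, for each order, the derivatives of the unknown functions $G_i$ are bounded uniformly in $i$ and $n$. For every $\delta>0$ there is $r=r(D,\delta)$ such that, for the default families and all large $n$,*
$$m-|\mathcal K_2|\le(2r+1)\lceil n^\delta\rceil .$$

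This covers latent class models and logistic or probit factor models with bounded parameters. It places no condition on how the traits enter $F$.

### 3.3 Selection of Nodal Homophily and Nodal Effects

Given $\mathcal K'\subset\mathcal K_q$ and a threshold $\bar\varepsilon$, select $\hat{\mathcal S}=\{k\in\mathcal K':|\hat\gamma_k^{(q)}|>\bar\varepsilon\}$. Theorem 1 immediately gives the following.

**Corollary 1 (Selection consistency).** *In the setting of Theorem 1, let $L\to\infty$, let (C2) hold with probability tending to one, and let $\bar\varepsilon\ge C\varepsilon_q$. Suppose every nonzero $\gamma_k$, $k\in\mathcal K'$, satisfies $|\gamma_k|>2\bar\varepsilon$. Then $\hat{\mathcal S}=\{k\in\mathcal K':\gamma_k\ne0\}$ with probability tending to one.*

Nodal effects behave very differently.

**Theorem 4 (Nodal effects).** *Take $\kappa,M,d,\rho$ and the families as in Theorem 2, with $m\ge r+2$ and $n$ large. There are two prior distributions on models that give exactly the same law of $(V,X)$ and have the following properties. Under both, all features have level 2, and (C1) and (C2) hold with probability at least $1-1/n$. Under one, $\zeta_1=0$. Under the other, $\zeta_1=c/\log n$, where $c=c(r)>0$.*

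## 4 Conclusion

Multiple nodal features can protect the selection of homophily against latent homophily in one sparse network. Each of the first two proxies improves the attainable precision by essentially $n^{1/4}$, and further proxies do not improve the rate. Nodal effects receive no such protection.

The substantive assumptions are additivity of the log-odds, independence of the features given the latent traits, overlap, and the level of the feature in question. The constants grow quickly with $r$, and we have not studied numerical performance. The exact subpolynomial factor at level 0 and a limit distribution at level 2 remain open.

## Appendix

### A.1 Technical Conditions

Fix $\kappa\in(0,1/2]$ and $M>0$. Write $p_{ij}=P\{D_{ij}=(1,0)\mid V\}$.

**(C1)** $\pi_{ik}(a)\ge\kappa$ for all $i$, $k$ and $a\in\mathcal V_k$, and $|h_k|\le M$ for all $k$.

**(C2)** For all $i\ne j$,
$$P\{D_{ij}\ne(0,0)\mid V\}\le\rho,\qquad \sum_{j}(p_{ij}+p_{ji})\le d/\kappa,\qquad \sum_{i,j}p_{ij}\ge\kappa nd .$$

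We always assume $\kappa d/n\le\rho\le1$. The first inequality is implied by (C2).

### A.2 Proof of Theorem 1

Constants $c,C$ depend only on $\kappa,M,r$, and in the last step also on $C_0$. We may assume that $\rho$ is small and $n$ is large. Otherwise $\varepsilon_q\ge c$ and the claim is trivial.

"With high probability" means with failure probability at most $e^{-C_1L}$, where $C_1$ can be made any constant by enlarging the other constants. We use boundedly many such events for each triple $(k,A,B)$. There are at most $m^{4r+1}$ triples, so a union bound completes the argument.

**Reduction to a few features.** Fix $S\subset[m]$ with $|S|\le2r+1$, and condition on the columns of $V$ outside $S$. Write $z_i=v_{iS}$ and $h_S=\sum_{l\in S}h_l$, and put
$$b_{ij}=\exp\Big\{F_{ij}+\sum_{l\notin S}h_l(v_{il},v_{jl})\Big\}.$$
We may suppose that (C2) holds for some value of the columns in $S$, since otherwise there is nothing to prove. Changing these columns multiplies each dyad probability by a bounded factor. Also $p_{ij}=e^{\ell_{ij}}P\{D_{ij}=(0,0)\mid V\}$. Hence, as a function of the values $(z,z')$ of $(z_i,z_j)$,
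$$p_{ij}(z,z')=b_{ij}e^{h_S(z,z')}\{1+O(\rho)\},\qquad b_{ij}\le C\rho,\qquad\sum_j(b_{ij}+b_{ji})\le Cd. \tag{A.1}$$
By McDiarmid's inequality, $\sum_{I\times J}b_{ij}\ge cnd$ except with probability $e^{-cn}$. We condition on such a split. The $z_i$ are independent, with all atoms at least $\kappa^{|S|}$. Given them, the $Y_{ij}$ are independent Bernoulli variables with means $p_{ij}$.

An *array* now means a family of functions $\psi_{ij}(z,z')$, bounded by $e^M$ and evaluated at $(z_i,z_j)$. It is *common* if the functions do not depend on $(i,j)$. Common arrays are bounded linear combinations of the indicators of the boundedly many *cells* $(z,z')$. An array is *receiver-balanced* if
$$|E\{p_{ij}(z,z_j)\psi_{ij}(z,z_j)\}|\le C\rho\, b_{ij}\quad\text{for all }i,j,z .$$
*Sender-balanced* is defined by averaging over $z_i$ instead.

Let $\mu,\tilde\mu,\bar T$ denote $R,\tilde R,T$ with $Y_{ij}$ replaced by $p_{ij}$. Put $\Delta^2=nd+n\rho^2d^2$. Since $\rho\ge\kappa d/n$,
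$$\Delta^2\ge c\,(nd)^{2/3}(d^4/n)^{1/3}=c\,n^{1/3}d^2. \tag{A.2}$$

**Lemma 1.** *Each statement below holds with high probability, as does its version with senders and receivers interchanged.*

*(a) For every cell indicator $\psi$, both $\bar T(\psi)$ and $T(\psi)$ are at least $cnd$. Moreover $\|R(1)\|\le Cd\sqrt n$.*

*(b) For a fixed receiver-balanced array,*
$$\|\mu(\psi)\|^2\le C(\rho nd+Ld^2+n\rho^2d^2),\qquad\|R(\psi)\|\le C\Delta .$$

*(c) Simultaneously for all common arrays,*
$$\big|\|R(\psi)\|^2-T(\psi^2)-\|\mu(\psi)\|^2\big|\le\tfrac12\|\mu(\psi)\|^2+C(d\sqrt{nL}+\rho nd).$$

*(d) Simultaneously for all common receiver-balanced arrays,*
$$|T(\psi)|\le C\sqrt L\,\{\Delta+\|\tilde R(\psi)\|\}+C\rho nd .$$

*Proof.* First condition on $V$ and put $e(\psi)=R(\psi)-\mu(\psi)$. Its coordinates are independent. Bernstein's inequality gives $P(|e_i|>Cu\sqrt d)\le2e^{-u}$ for $u\ge1$.

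For independent centered variables $W_i$ and $s\ge2$, Theorem 4.1 of Pinelis (1994) gives
$$\Big\|\sum_iW_i\Big\|_{L^s}\le C\Big\{\Big(s\sum_iEW_i^2\Big)^{1/2}+s\big\|\max_i|W_i|\big\|_{L^s}\Big\}.$$
Apply this to the centered products $e_i(\psi)e_i(\psi')$ with $s\asymp L$, and use Markov's inequality. Since $L\le n^{1/5}$, with high probability
$$|\langle e(\psi),e(\psi')\rangle-E\langle e(\psi),e(\psi')\rangle|\le Cd\{\sqrt{nL}+L(L+\log n)^2\}\le Cd\sqrt{nL}. \tag{A.3}$$
This and Bernstein's inequality give
$$\|e(\psi)\|^2\le Cnd,\qquad|T(\psi)-\bar T(\psi)|\le C\sqrt{ndL}. \tag{A.4}$$
By expansion in cell indicators, (A.3) and (A.4) hold simultaneously for all common arrays.

(a) For a cell indicator, $\bar T(\psi)$ has mean at least $cnd$ and changes by at most $Cd$ when one $z_i$ changes. Apply McDiarmid's inequality and then (A.4). The bound on $R(1)$ follows from (A.1) and (A.4).

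(b) For each $z$, put $\mu^z_i=\sum_jp_{ij}(z,z_j)\psi_{ij}(z,z_j)$. Then $\|\mu\|^2\le\sum_z\|\mu^z\|^2$, and balance gives $\|E\mu^z\|^2\le Cn\rho^2d^2$. Moreover $\mu^z-E\mu^z=\sum_{z'}H^{zz'}y^{z'}$, where
$$H^{zz'}_{ij}=p_{ij}(z,z')\psi_{ij}(z,z'),\qquad y_j^{z'}=1\{z_j=z'\}-P(z_j=z').$$
By (A.1), $\|H\|_F^2\le C\rho nd$. The bounds on row and column sums give $\|H\|_{\rm op}\le Cd$.

If $y$ has independent centered coordinates bounded by 1, then $\|Hy\|^2\le C(\|H\|_F^2+u\|H\|^2_{\rm op})$ with probability at least $1-e^{-u}$ (Hsu, Kakade and Zhang, 2012). Taking $u\asymp L$ proves the first bound. The second follows from (A.2) and (A.4).

(c) The quantity inside the absolute value equals
$$2\langle\mu(\psi),e(\psi)\rangle+\{\|e\|^2-E(\|e\|^2\mid V)\}-\{T(\psi^2)-\bar T(\psi^2)\}-\sum_{i,j}p_{ij}^2\psi_{ij}^2 .$$
The last three terms are controlled by (A.3), (A.4) and (A.1).

Given $V$, the vectors $\mu(\psi)$ lie in a subspace of bounded dimension. For each member $u$ of an orthonormal basis of it and each cell indicator $\psi'$, Bernstein's inequality gives $|\langle u,e(\psi')\rangle|\le CL\sqrt d$ with high probability. The first term is therefore at most
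$$CL\sqrt d\,\|\mu(\psi)\|\le\tfrac12\|\mu(\psi)\|^2+CL^2d$$
in absolute value, and $L^2\le\sqrt{nL}$.

(d) Condition on the senders' $z_i$. Then $\tilde\mu_j(\psi)$ is a function of $z_j$ alone. On the space of all functions of $(z,z')$, define a Euclidean norm by
$$N(\psi)^2=\Delta^2\sum_{z,z'}\psi(z,z')^2+\sum_jE\tilde\mu_j(\psi)^2 .$$
Let $(\psi_a)$ be an orthonormal basis, and let $s_j$ be the maximum of $|\tilde\mu_j(\psi_a)|$ over $a$ and over the values of $z_j$. The lower bound on atoms gives $\sum_js_j^2\le C$. By (A.1) and (A.2), $s_j\le Cd/\Delta\le Cn^{-1/6}$. Hoeffding's inequality now gives, with high probability,
$$|\bar T(\psi_a)-E\bar T(\psi_a)|\le C\sqrt L,$$
$$|\langle\tilde\mu(\psi_a),\tilde\mu(\psi_{a'})\rangle-E\langle\tilde\mu(\psi_a),\tilde\mu(\psi_{a'})\rangle|\le C\sqrt L\,n^{-1/6}=o(1).$$
Consequently every common array satisfies
$$|\bar T(\psi)-E\bar T(\psi)|\le C\sqrt L\,N(\psi),\qquad N(\psi)^2\le C\Delta^2+\|\tilde\mu(\psi)\|^2+\tfrac12N(\psi)^2 .$$
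Balance gives $|E\bar T(\psi)|\le C\rho nd$. Finally, (A.4) and its column version let us replace $\bar T$ and $\tilde\mu$ by $T$ and $\tilde R$. ∎

**Balancing weights.** Fix $k$ and drop it from $\gamma,\zeta,\eta$. For each proxy, fix one function $\varphi$ as in Definition 1. Let $A,B,\{k\}$ be disjoint, with union $S$.

If $A$ is a proxy, define $f^*\in\mathcal F_A$ by
$$f^*(x',z_A,z_A')\propto\varphi(x',z'_A)\exp\{-\eta x'-h_A(z_A,z_A')\}.$$
For any $g\in\mathcal G_B$, the product $e^{h_S}\psi[\gamma,f^*g]$ is a bounded constant times
$$\big\{x\,e^{\zeta x+h_B(z_B,z'_B)}\,g(x,z_B,z_B')\big\}\cdot\big\{x'\varphi(x',z_A')\big\}.$$
For fixed $z$, the two factors are independent under the law of the receiver, and the second has mean $O(\rho)$. By (A.1), $\psi[\gamma,f^*g]$ is receiver-balanced.

If $B$ is a proxy, put $g^*\propto\varphi(x,z_B)\exp\{-\zeta x-h_B(z_B,z_B')\}$. In the same way, $\psi[\gamma,fg^*]$ is sender-balanced for every $f\in\mathcal F_A$.

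We also use the node weights
$$u_i=\pi_{ik}(-x_i)e^{-\zeta x_i-M},\qquad\tilde u_j=\pi_{jk}(-x_j)e^{-\eta x_j-M},$$
set equal to 1 when $x=0$. They lie in $[\kappa e^{-2M},1]$ and satisfy $E(x_ie^{\zeta x_i}u_i)=E(x_je^{\eta x_j}\tilde u_j)=0$. Hence $\psi[\gamma,\tilde u]$ is receiver-balanced. Likewise $\psi[\gamma,u]$ and $\psi[\gamma,uf]$, $f\in\mathcal F_A$, are sender-balanced.

These arrays are linear in the free function $f$ or $g$. Applying Lemma 1(b) to indicator functions therefore makes it uniform over that function.

**Dependence on $t$.** For $s=\pm1$ and $|t|\le M$, the derivative of $se^{-ts}$ lies in $[-e^M,-e^{-M}]$. Suppose $0\le w\le1$, and $w\ge c$ on one whole cell with $xx'\ne0$. Lemma 1(a) then gives
$$|T(\psi[t,w])-T(\psi[\gamma,w])|\ge c|t-\gamma|\,nd, \tag{A.5}$$
$$\|R(\psi[t,w])-R(\psi[\gamma,w])\|\le C|t-\gamma|\,d\sqrt n . \tag{A.6}$$
The same bounds hold for $\bar T$ and $\tilde R$. They apply to $w=uf$. They also apply to $w=fg$, because $f$ and $g$ depend on disjoint coordinates and so attain their maxima on a common cell.

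In each case below, hats denote the minimizers.

**Level 0.** Since $\tilde u\in\mathcal W$, Lemma 1(b) gives $\|R(\psi[\hat\gamma,\hat f])\|\le Q_0(\gamma)\le C\Delta$. By the Cauchy–Schwarz inequality,
$$|T(\psi[\hat\gamma,u\hat f])|=|\langle u,R(\psi[\hat\gamma,\hat f])\rangle|\le C\sqrt n\,\Delta,$$
$$|T(\psi[\gamma,u\hat f])|=|\langle\hat f,\tilde R(\psi[\gamma,u])\rangle|\le C\sqrt n\,\Delta .$$
Now (A.5) gives $|\hat\gamma-\gamma|\le C\Delta/(d\sqrt n)\le C\varepsilon_0$.

**Level 1.** Put $\sigma^2=d\sqrt{nL}+\rho nd+Ld^2+n\rho^2d^2$. Parts (b) and (c), applied to $\psi[\gamma,f^*]$, give $Q_1(\gamma)\le C\sigma^2$. Part (c) at the minimizer then gives $\|\mu(\psi[\hat\gamma,\hat f])\|\le C\sigma$. Therefore
$$|\bar T(\psi[\hat\gamma,u\hat f])|=|\langle u,\mu(\psi[\hat\gamma,\hat f])\rangle|\le C\sqrt n\,\sigma .$$
By sender balance and part (b),
$$|\bar T(\psi[\gamma,u\hat f])|\le\sqrt n\,\|\tilde\mu(\psi[\gamma,u\hat f])\|\le C\sqrt n\,\sigma .$$
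Using (A.5) and $1/n\le\rho/(\kappa d)$, we obtain
$$|\hat\gamma-\gamma|\le C\sigma/(d\sqrt n)\le C\{\varepsilon_1+(L\rho/d)^{1/2}\}.$$
The last term is at most $\varepsilon_1$ when $\rho\le(nL)^{-1/2}$.

**Level 2.** Now put $\sigma=\sqrt L\,\Delta+\rho nd\le Cnd\,\varepsilon_2$, and let $C_0$ exceed the constant in Lemma 1(d). Take a proxy $A\in\mathfrak A_k$. Every $\psi[\gamma,f^*g]$ is receiver-balanced, so parts (b) and (d) give $Q_2(\gamma)\le C\sigma$.

Choose a proxy $B$ disjoint from $\hat A$. Write $\psi_t=\psi[t,\hat fg^*]$ and $a=|\hat\gamma-\gamma|$. The array $\psi_\gamma$ is sender-balanced, so $\|\tilde R(\psi_\gamma)\|\le C\Delta$. Since $Q_2(\hat\gamma)\le C\sigma$, (A.6) gives
$$|T(\psi_{\hat\gamma})|+\lambda\|R(\psi_{\hat\gamma})\|\le C\sigma+\lambda\|\tilde R(\psi_{\hat\gamma})\|\le C\sigma+C\lambda ad\sqrt n .$$
The sender version of (d), followed by (A.6) and the last display, gives
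$$|T(\psi_\gamma)|\le C\sigma+\lambda\|R(\psi_\gamma)\|\le C\sigma+C\lambda ad\sqrt n .$$
By (A.5), $c\,a\,nd\le C\sigma+C\lambda ad\sqrt n$. Since $\lambda/\sqrt n\to0$, we conclude that $a\le C\varepsilon_2$. ∎

### A.3 Proof of Theorem 2

It suffices to treat the two terms of $\varepsilon_q^*$ separately. We use priors supported on $\mathcal P_q$, with $\theta_{ij}=0$. Features that are not mentioned are fair signs with $h_k=0$. A fair sign has level 2, with $\varphi\equiv1$.

**The term $\rho$.** Let all features be fair signs, and put $u=\rho/4$. Set $F_{ij}=-\infty$ unless $j-i\in\{1,\dots,\lceil2d/\rho\rceil\}$ modulo $n$. On the remaining pairs, draw $F_{ij}$ independently and uniformly from $\{\log(u/2),\log(3u/2)\}$. Let $h_1(a,b)=(a+b)/10$, so that $\gamma_1=0$. On these pairs the tie probability is at most $2u$ and $p_{ij}\ge u/4$, which gives (C2).

After averaging over $F$, ties are independent given $V$, with odds
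$$w\,\frac{1+3w/4}{1+w},\qquad w=ue^{(v_{i1}+v_{j1})/10}.$$
This is another model in $\mathcal P_2$, with $F_{ij}=\log u$ on the same pairs. The second derivative of its log-odds with respect to $\log w$ is
$$\frac{3w/4}{(1+3w/4)^2}-\frac w{(1+w)^2}\le-cw\qquad(w\le1/3).$$
Its homophily coefficient is a quarter of a second difference of the log-odds, so $\gamma_1\le-c\rho$. The two laws of $(V,X)$ coincide, which proves the bound.

**Tools for the first term.** Put $p=d/n\le1/4$. In the remaining constructions all tie probabilities lie in $[p/2,3p/2]$, which implies (C2).

We use Birgé's inequality (Massart, 2007, Corollary 2.18). For laws $P_0,\dots,P_N$ with $N\ge1$ and disjoint events $E_0,\dots,E_N$,
$$\min_lP_l(E_l)\le\max\Big\{\frac67,\ \frac{\max_l\mathrm{KL}(P_l\|P_0)}{\log(N+1)}\Big\}. \tag{A.7}$$
The next lemma is a form of the erasure comparison of Polyanskiy and Wu (2018). Given two laws, write $\mathrm{KL}(W)$ for the divergence between the two distributions of $W$.

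**Lemma 2.** *Let $Z$ be a discrete variable and let $U_e$ be signs indexed by ordered pairs. Suppose that under both laws, given $(Z,U)$, the $X_e$ are independent Bernoulli variables with means $p_e(Z)(1+\epsilon U_e)$. Here $0<p_e\le2p$, $\epsilon\le1/2$ and $\beta=32p\epsilon^2\le1$. Let $H$ contain each pair independently with probability $\beta$. Then*
$$\mathrm{KL}(Z,X)\le E_H\,\mathrm{KL}(Z,U_H).$$

*Proof.* Let $W$ consist of $Z$ and any variables $X_{e'}$ or $U_{e'}$ with $e'\ne e$. Let $s,s'$ be the two conditional means of $U_e$ given $W$. Bounding divergence by $\chi^2$, the conditional divergence for $X_e$ is at most $8p_e\epsilon^2(s-s')^2$. By Pinsker's inequality, that for $U_e$ is at least $(s-s')^2/2$. The chain rule gives
$$\mathrm{KL}(W,X_e)\le(1-\beta)\mathrm{KL}(W)+\beta\,\mathrm{KL}(W,U_e).$$
Apply this to each pair in turn. ∎

In both applications below, $Z$ has the same law under the two hypotheses, and the latent traits are independent across nodes given $Z$. Given $Z$ and the traits, the $U_e$ are independent. Their means lie in $[-1/2,1/2]$ and depend on the traits only at the endpoints of $e$. Thus $\mathrm{KL}(Z,U_H)$ is a sum over the connected components of $H$, and each component contributes at most $\log3$ per edge.

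Let $N=\min(\lfloor m/2\rfloor,\lceil n^{1/10}\rceil)$, so that $\log(N+1)\asymp\log\min(m,n)$.

**Level 2.** Take fair signs and $F_{ij}=\operatorname{logit}p$. Under $P_0$ all coefficients vanish. Under $P_l$, $l\le N$, only $\gamma_l=\epsilon$ is nonzero. Then $\mathrm{KL}(P_l\|P_0)\le Cnd\epsilon^2$. Apply (A.7) with $\epsilon^2=c\log(N+1)/(nd)$.

**Level 1.** Put $\epsilon=c\{\log(N+1)/(nd^2)\}^{1/4}$. Pair each feature $l\le N$ with feature $l+\lfloor m/2\rfloor$. Each pair has its own independent fair latent sign $\xi_i$ at every node. Given $\xi_i$, its features $(x_i,y_i)$ have means $(\alpha_1\xi_i,\alpha_2\xi_i)$. The pair adds $\epsilon\Lambda_{ij}$ to the baseline log-odds $\operatorname{logit}p$. There are two types of pair.

| Type | $(\alpha_1,\alpha_2)$ | $E(\xi_i\mid x_i,y_i)$ | $\Lambda_{ij}$ |
|---|---|---|---|
| null | $(\frac12,\frac12)$ | $\frac25(x_i+y_i)$ | $\frac{25}4\xi_i\xi_j$ |
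| active | $(\frac13,\frac34)$ | $\frac1{45}(7x_i+32y_i)$ | $\frac{2025}{224}\xi_i\xi_j+\frac{25}{32}x_ix_j-\frac{25}7y_iy_j$ |

In both types the second feature is a proxy for the first, with $\varphi\propto1-(\alpha_1/\alpha_2)xy$. Both give the same law of $(x_i,y_i)$, because $\alpha_1\alpha_2=1/4$. Both also satisfy
$$E(\Lambda_{ij}\mid V)=(x_i+y_i)(x_j+y_j). \tag{A.8}$$
Under $P_0$ all pairs are null. Under $P_l$ only pair $l$ is active, so $\gamma_l=25\epsilon/32$. Since $N\epsilon\to0$, the tie probabilities lie in the required range.

To compare $P_l$ with $P_0$, let $Z$ consist of $V$ and the latent signs of all other pairs. Let $p_e(Z)$ be the tie probability with the contribution of pair $l$ removed. Since $|\Lambda_e|\le14$, the actual tie probability is
$$p_e\{1+(1-p_e)\epsilon\Lambda_e+O(\epsilon^2)\}=p_e(1+30\epsilon K_e),\qquad|K_e|\le\tfrac12 .$$
Draw $U_e$ with mean $K_e$, and apply Lemma 2 with $30\epsilon$ in place of $\epsilon$.

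By (A.8), the two values of $E(U_e\mid Z)$ differ by $O(\epsilon)$. A component with one edge therefore contributes $O(\epsilon^2)$. The expected number of edges in larger components is at most $4n^3\beta^2$. Hence
$$\mathrm{KL}(P_l\|P_0)\le C(n^2\beta\epsilon^2+n^3\beta^2)\le Cnd^2\epsilon^4 ,$$
and (A.7) applies when $c$ is small.

**Level 0.** A *system* is a finite probability space $\Omega$ with functions $K:\Omega^2\to\mathbb R$ and $a:\Omega\to[-1,1]$. It is *regular* if $|K|\le1/4$ and $|a|\le1/2$. For an oriented tree $\tau$ with some vertices marked, put
$$\Phi_\tau=E\prod_{(i,j)\in\tau}K(\omega_i,\omega_j)\prod_{i\text{ marked}}a(\omega_i),$$
where the $\omega_i$ are independent draws from $\Omega$.

Fix $s$ with $2\delta(s+1)>1$. Let $\Phi\in\mathbb R^{N_s}$ collect these moments over all isomorphism classes with at most $s$ edges, except the unmarked single vertex. The following argument adapts Erdős, Lovász and Spencer (1979).

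**Lemma 3.** *The vectors $\Phi$ of regular systems form a set with nonempty interior.*

*Proof.* On the uniform space $[s+1]$, each $\Phi_\tau$ is a polynomial in the values of $K$ and $a$. Consider the monomial produced by an injective labelling of $\tau$. Any other tree producing it has the same number of edges, and hence of vertices. Its labelling is then injective too, so it is isomorphic to $\tau$. The polynomials are therefore linearly independent, and there are regular systems $b=1,\dots,N_s$ for which the matrix $(\Phi^{(b)}_\tau)$ is invertible.

Form their disjoint union with masses $w_b$ and with $K=0$ between parts. Put the remaining mass on a point where $K$ and $a$ vanish. This regular system has moments $\sum_bw_b^{|\tau|}\Phi_\tau^{(b)}$, where $|\tau|$ counts vertices. At $w_b=1/(2N_s)$, the Jacobian in $w$ is $(\Phi_\tau^{(b)})$ with its rows multiplied by positive numbers. The inverse function theorem completes the proof. ∎

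Choose a regular system whose moment vector is an interior point, and put $\epsilon=d^{-1/2}n^{-\delta}$. Under $P_1$, draw traits $\omega_i$, let $v_{i1}$ have mean $a(\omega_i)$, and set
$$F_{ij}=\operatorname{logit}[p\{1+\epsilon K(\omega_i,\omega_j)\}],\qquad\gamma_1=c_s\epsilon .$$
For $c_s\le1/12$ the tie probability is $p(1+\epsilon\tilde K)$, where $\tilde K$ is a kernel on $\Omega\times\{\pm1\}$ with $|\tilde K-K|\le3c_s$. Together with $\tilde a(\omega,v)=v$, this is a system whose moment vector is within $O_s(c_s)$ of the chosen one, uniformly in $n$ and $d$.

For small fixed $c_s$, some regular system therefore has exactly the same moments. Let $P_0$ be generated from that system in the same way, with $\gamma_1=0$.

Apply Lemma 2 with $Z=V$ and $p_e=p$, drawing $U_e$ with mean given by the respective kernel. On a tree with at most $s$ edges, the Fourier coefficients of the joint law of the signs $v_{i1}$ and $U_e$ are products of the moments $\Phi_\tau$. Such components contribute nothing.

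Every other edge of $H$ lies either in a tree with $s+1$ edges, or in a connected subgraph that has a cycle and at most $s+1$ edges. Two opposite arcs count as a cycle. Since $n\beta=32n^{-2\delta}$, the expected number of such edges is
$$O_s\{n(n\beta)^{s+1}+(n\beta)^2\}=o(1).$$
Thus $\mathrm{KL}(P_1\|P_0)\to0$, and (A.7) applies. ∎

### A.4 Proof of Theorem 3

We first show that any set of $\lceil n^\delta\rceil$ features contains a feature together with a proxy for it.

Partition $[0,1]^D$ into $\lceil n^{\delta/(2D)}\rceil^D$ equal cubes. One cube contains the parameters of at least $2^{-D}n^{\delta/2}$ of these features. On that cube, each $G_i$ is within $Cn^{-2}$ of its Taylor polynomial of degree $\lceil4D/\delta\rceil$. This polynomial has bounded coefficients and a fixed number $D'$ of monomials.

Fix an integer $s>4D'/\delta$ and put $r=2s$. To each $s$-subset of the features in the cube, attach the vector of its monomial sums, which lies in $[-s,s]^{D'}$. There are at least $cn^{s\delta/2}$ subsets and only $O(n^{2D'})$ boxes of side $n^{-2}$. So two different subsets fall in the same box. Removing their intersection gives disjoint nonempty sets $A_+,A_-$ with
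$$\Big|\sum_{l\in A_+}G_i(\vartheta_l)-\sum_{l\in A_-}G_i(\vartheta_l)\Big|\le Cn^{-2}\le\rho\quad\text{for all }i .$$

Let $z$ be the pattern equal to $1$ on $A_+$ and $-1$ on $A_-$. The left side is the absolute log-ratio of the probabilities of $z$ and $-z$ at node $i$. These probabilities therefore differ by at most $\rho$. For $k\in A_+$, the indicator of $\{z,-z\}$ shows that $(A_+\cup A_-)\setminus\{k\}$ is a proxy for $k$.

Now, each $k\notin\mathcal K_2$ has a set $B_k$ of at most $r$ other features that meets every proxy for $k$. Form a graph on $[m]\setminus\mathcal K_2$ by joining $k$ to the members of $B_k$. Every subgraph has average degree at most $2r$, so the graph is $(2r+1)$-colourable. No colour class contains a feature together with a proxy for it. Each class therefore has fewer than $\lceil n^\delta\rceil$ members. ∎

### A.5 Proof of Theorem 4

Put $s=r+2$, $p=d/n$ and $\theta_{ij}=0$, and fix $s+1$ distinct points in $[1/4,3/4]$. Each node draws one of them uniformly, and its first $s$ features are independent signs with that success probability. The remaining features are fair signs with no effects. Each of the first $s$ features has $r+1$ disjoint proxies by Example 3, so all features have level 2.

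The $s+1$ product laws form a basis of the exchangeable signed measures on $\{\pm1\}^s$, by the Vandermonde determinant. Hence every exchangeable law sufficiently close to their uniform mixture is again a mixture of them.

Under the first prior, draw independent $e_i$ with density proportional to $\exp(-20|e|\log n)$, and set
$$\ell_{ij}=\operatorname{logit}p+\alpha_i,\qquad\alpha_i=e_i+\frac c{\log n}\sum_{k\le s}v_{ik}.$$
Here $F_{ij}=\operatorname{logit}p+e_i$ and $\zeta_1=c/\log n$. The conditional law of $(v_{ik})_{k\le s}$ given $\alpha_i$ is exchangeable, and its ratio to the marginal law lies in $[e^{-40cs},e^{40cs}]$. For small $c$, it is therefore a mixture of the same product laws.

Under the second prior, draw $\alpha_i$ from its marginal law, and draw the node's success probability from that mixture. Set $F_{ij}=\operatorname{logit}p+\alpha_i$ and all $h_k=0$.

The joint law of $(\alpha,V)$ is the same under both priors, and hence so is that of $(V,X)$. Finally, $P(\max_i|e_i|>1/10)\le1/n$ and $|\alpha_i-e_i|=o(1)$. So under either prior, with probability at least $1-1/n$, all tie probabilities lie in $[p/2,3p/2]$ and (C1) and (C2) hold. ∎
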